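# How Much Is the Past Worth? Optimal Replay under Continuous Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Continual Learning treats an agent's training distribution as a design choice, judged by its Average Lifelong Error. We ask how good the best choice can be when the agent may train on any mixture of its last $W$ tasks and knows those tasks exactly. We study the Continuous Drift Model, in which the task optimum performs a Gaussian random walk in $\mathbb R^d$. Mixtures that depend only on task age never improve on plain fine-tuning, which corrects the reported optimality of an intermediate window. Mixtures that depend on task content do improve on it, and obey a logarithmic law: under isotropic curvature, *a window of $W$ tasks is worth $\frac12\log W$ random directions along which each new task is learned for free*. We prove upper and lower bounds of this form, uniformly in the dimension and the drift covariance, with constants that meet for long tasks. For well-conditioned curvature and drift in high dimension, at every task duration, the gain from replay vanishes exactly when $\log W=o(d)$, and all avoidable error disappears at a *Critical Window* $W=e^{(2+o(1))d}$.

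## 1 Introduction

An agent in a changing environment has a limited number of updates with which to keep up. Each update spent on an old task is withheld from the current one. When performance is measured in real time, as in the Average Lifelong Error (ALE) of Kumar et al. (2025), replay must justify this expense.

Lanzillotta et al. (2026) turn this tension into a design problem, which they call *Predictive CL*. Joint-Task Learning (JTL) replays the whole past, Independent-Task Learning (ITL) restarts on every task, and many sampling distributions lie in between. They analyze a uniform window over recent tasks in a random-walk environment, and suggest selective replay as a richer alternative.

We ask for the value of this design problem. *How much lifelong error can the best possible replay rule remove?* We let the rule inspect every task in its window and change its mixture at every update. Our baseline is fine-tuning, which keeps its parameters across tasks and replays nothing. This comparison isolates the contribution of the replayed data.

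In a random walk, the past says nothing about the next step. It can nevertheless help, because gradients of old tasks can be combined to push the parameters toward the new optimum. The question becomes how many directions those gradients supply. Their number is logarithmic in the size of the window.

**Contributions.**

1. We show that fine-tuning is optimal among all age-based replay rules, at every update and for every curvature and drift covariance (Proposition 3).
2. We prove the *Logarithmic Law* for isotropic curvature. No adaptive rule extracts more than about $\frac12\log W$ directions from its window, and a rule that replays once per task extracts that many (Theorem 5).
3. For general well-conditioned curvature, we locate the scale at which replay starts to help and the threshold at which it removes all avoidable error (Theorem 7).

## 2 Background & Setup

### 2.1 The Continuous Drift Model

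We use the environment of Lanzillotta et al. (2026). Task $k$ has loss

$$
\mathcal L^k(\theta)=\tfrac12\|\theta-\theta_\star^k\|_H^2+c_0,
\qquad
\theta_\star^k=\theta_\star^{k-1}+\Delta_k ,
$$

where $\|x\|_H^2=x^\top Hx$, $\theta_\star^0=0$, and the $\Delta_k\sim\mathcal N(0,\Sigma)$ are independent. Both $H$ and $\Sigma$ are positive definite $d\times d$ matrices, and they need not commute.

There are $K$ tasks of $N$ updates each, so update $t$ belongs to task $k(t)=\lceil t/N\rceil$. The step size $\eta>0$ is constant, with $\eta H\prec I$. Logarithms are natural.

### 2.2 Replay Agents

**Definition 1 (Replay agent).** Let $J_k=\{\max(1,k-W+1),\dots,k\}$. A replay agent with window $W$ starts at $\theta_0=0$ and updates

$$
\theta_t=\theta_{t-1}-\eta\sum_{j\in J_{k(t)}}w_{t,j}\,\nabla\mathcal L^j(\theta_{t-1}),
$$

where the probability vector $w_t$ is any measurable function of $\Delta_1,\dots,\Delta_{k(t)}$. The agent is *age-based* if its weights are deterministic. It is *task-wise constant* if its weights change only at task boundaries.

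JTL and the uniform Window agent are age-based. Fine-tuning, $\mathcal A_{\rm FT}$, is the agent with $W=1$.

## 3 Replay Value

The ALE scores $\theta_t$ on the task of the next update. At a task boundary this adds a centered increment that is independent of the past. The ALE of $\theta_1,\dots,\theta_{KN}$ is therefore

$$
c_0+\frac{\operatorname{Tr}(H\Sigma)}{2N}+\mathcal E(\mathcal A),
\qquad
\mathcal E(\mathcal A):=\frac1{2KN}\sum_{t=1}^{KN}\mathbb E\|\theta_\star^{k(t)}-\theta_t\|_H^2 .
$$

Only the last term depends on the agent. We call it the *avoidable error*.

**Definition 2 (Replay Value).** The Replay Value is the fraction of the avoidable error of fine-tuning that replay can remove:

$$
\mathrm{RV}=1-\inf_{\mathcal A}\frac{\mathcal E(\mathcal A)}{\mathcal E(\mathcal A_{\rm FT})}\in[0,1].
$$

The infimum is over all replay agents with window $W$ and the same $\eta,N,K$.

Definition 1 uses exact gradients, but our lower bounds on $\mathcal E$ also cover SGD with conditionally unbiased gradients. Conditioning such a process on the task sequence gives a replay agent with averaged weights. By Jensen's inequality, that agent's error is no larger.

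### 3.1 Age Alone Is Worth Nothing

**Proposition 3 (Fine-tuning dominates age-based replay).** For every age-based agent and every $t$,

$$
\mathbb E\|\theta_\star^{k(t)}-\theta_t\|_H^2\ \ge\ \mathbb E\|\theta_\star^{k(t)}-\theta_t^{\rm FT}\|_H^2 .
$$

The inequality is strict once the agent has given positive weight to a past task. It persists under unbiased gradient noise whose covariance is a common floor plus a task-sampling term that vanishes for fine-tuning.

The best uniform window is thus $W=1$ at every task duration. This contradicts the diffusive case of the lemma *Asymptotic Optimality of Window Size* in Lanzillotta et al. (2026), which gives $1<W^\star<\infty$.

One source of the discrepancy is their Transient Potential Law. It omits the cross term between the agent's distance to its stationary mean and that mean's distance to the task optimum. For the window centroids $\bar\theta_k$ with $k>W$, the corresponding inner product is of leading order:

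$$
\mathbb E\big\langle\bar\theta_{k-1}-\bar\theta_k,\ H(\bar\theta_k-\theta_\star^k)\big\rangle=\frac{W-1}{2W}\operatorname{Tr}(H\Sigma).
$$

Their finding that a window can outperform JTL and *reset* ITL is compatible with Proposition 3.

## 4 The Logarithmic Law

Any gain must come from looking at the content of past tasks. We measure it against an idealized learner that is given a few random directions for free.

**Definition 4 (Residual Drift).** For independent $\zeta_0,\zeta_1,\ldots\sim\mathcal N(0,\Sigma)$ and $j\ge0$, let

$$
r(j)=\frac{\mathbb E\operatorname{dist}\big(\zeta_0,\operatorname{span}(\zeta_1,\dots,\zeta_{\lfloor j\rfloor})\big)^2}{\operatorname{Tr}\Sigma}.
$$

The function $r$ is nonincreasing, with $r(0)=1$. We write $V_m$ for a sum of independent Bernoulli variables with means $\frac12,\frac14,\frac16,\dots,\frac1{2m}$, independent of everything else. Its mean satisfies

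$$
\tfrac12\log(m+1)\le\mathbb EV_m\le\tfrac12(1+\log m)\qquad(m\ge1).
$$

**Theorem 5 (The Logarithmic Law).** Let $H=I$ and $\rho=(1-\eta)^N$. For every $W$ and every integer $1\le L<K$,

$$
1-\mathrm{RV}\ \ge\ \Big(1-\frac LK\Big)\frac{1-\rho^L}{1+\rho^L}\;\mathbb E\,r(V_W+L-1). \tag{1}
$$

Moreover, for each $\varepsilon\in(0,1)$ there are $c>0$ and $W_0$, depending only on $\varepsilon,\eta,N$, such that for all $K\ge W\ge W_0$, all $d$ and all $\Sigma$,

$$
(1-\varepsilon)\,r\Big(\frac{1+\varepsilon}2\log W\Big)
\ \le\ 1-\mathrm{RV}\ \le\
(1+\varepsilon)\frac{1+\rho}{1-\rho}\,r\Big(\frac{1-\varepsilon}2\log W\Big)+W^{-c}. \tag{2}
$$

The upper bound is achieved by an agent that replays only in the first update of each task.

The factor $(1+\rho)/(1-\rho)$ tends to one exponentially fast in $N$. For $\eta=0.1$ and $N=100$ it is below $1.0001$.

The law has a geometric reading. Replay weights are nonnegative, so the available corrections lie in the cone spanned by the past of the walk. Tasks of similar age point in similar directions, and the task of age $j$ adds only $1/(2j)$ to the effective dimension of this cone. Old tasks are also far away, so a small weight on them produces a full-sized correction. The requirement that weights sum to one therefore costs almost nothing.

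**Corollary 6 (Two drift spectra).** Let $H=I$, and fix $\eta$ and $N$.

1. *Isotropic drift.* If $\Sigma\propto I$, then for every $1\le L<K$,
$$
\mathrm{RV}\le\frac{L+\frac12\log W}{d}+2\rho^L+\frac LK .
$$
If $d\to\infty$, $K\ge W\to\infty$ and $\frac{\log W}{2d}\to\alpha$, then
$$
(1-\alpha)_+-o(1)\le1-\mathrm{RV}\le\frac{1+\rho}{1-\rho}(1-\alpha)_++o(1).
$$
2. *Power-law drift.* Suppose the $i$-th eigenvalue of $\Sigma$ is $\Theta(i^{-\beta})$ for a fixed $\beta>1$, and $d\ge2\log W$. Then, as $K\ge W\to\infty$,
$$
1-\mathrm{RV}=\Theta\big((\log W)^{1-\beta}\big).
$$

For long tasks and isotropic drift, the Replay Value is thus asymptotically $\min\{1,\frac{\log W}{2d}\}$. With $d=10^4$, $K=W=10^6$, $\eta=0.1$ and $N=100$, no replay rule removes even $0.1\%$ of the avoidable error. When the drift is concentrated in a few directions, replay can instead help substantially, however large $d$ is.

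## 5 Beyond Isotropic Curvature: The Critical Window

With a general Hessian, corrections made at different times are transformed differently by the dynamics. They no longer accumulate in a single cone. The two transitions of Corollary 6 nevertheless stay in the same places.

**Theorem 7 (The Critical Window).** Fix $\eta$ and $N$. Let the eigenvalues of $\eta H$ lie in a fixed compact subset of $(0,1)$, and those of $d\Sigma$ in a fixed compact subset of $(0,\infty)$. Suppose that $d\to\infty$, $K\ge W\to\infty$ and $\frac{\log W}{2d}\to\alpha\in[0,\infty]$.

1. If $\alpha=0$, then $\mathrm{RV}\to0$.
2. If $\alpha>0$, then $\liminf\mathrm{RV}>0$, even when only task-wise constant agents are allowed.
3. There are $c,C>0$, depending only on $\eta$, $N$ and the two compact sets, such that
$$
c(1-\alpha)_+-o(1)\le1-\mathrm{RV}\le C(1-\alpha)_++o(1).
$$

In particular, $\mathrm{RV}\to1$ if and only if $\alpha\ge1$.

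The normalization of $\Sigma$ is harmless, since RV is invariant under rescaling the drift. To first order in its exponent, the Critical Window $e^{2d}$ depends on nothing but the dimension. Beyond it, one gradient step on a suitable mixture of old tasks reproduces a Newton step on the new task, up to vanishing error.

## 6 Literature Review

**Continual learning under drift.** The model, the comparison at equal update budgets and the idea of designing the sampling distribution come from Lanzillotta et al. (2026). The closest subsequent work we know is Demidovich and Richtárik (2026). For noisy isotropic regression under worst-case drift, they obtain bounds that match up to constants over all weights that ignore the labels. Their observation that a slow optimizer already averages the past is close in spirit to Proposition 3. They leave label-dependent policies and anisotropic curvature open. We treat both for the optimization error under random-walk drift, but do not settle their minimax problem.

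**Machine teaching and data selection.** Choosing data to steer a gradient learner toward a known target is the subject of iterative machine teaching (Liu et al., 2017) and its optimal-control formulation (Lessard et al., 2019). Our one-step replay rule is a version of the greedy omniscient teacher of Liu et al. Ren et al. (2018) use a related one-step criterion to reweight examples. In our setting the target keeps moving, and the teacher's pool is the target's own trajectory.

**Random walks and conic geometry.** Kabluchko, Vysotsky and Zaporozhets (2017) identified the law of $V_m$ with the conic intrinsic volumes of a Weyl chamber. They also showed that the convex hull of a symmetric walk absorbs the origin after about $e^{2d}$ steps, and the constant in our Critical Window is inherited from this transition. Godland and Kabluchko (2021) study positive hulls of walks, and Kabluchko (2026) studies the absorption of a Gaussian point.

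The principle that a randomly oriented cone acts like a subspace is developed by Amelunxen et al. (2014). Lemma 8 is an instance of it, proved by adapting the face-by-face computation of Godland and Kabluchko (2020), and we claim no novelty for its distance identity. Our contribution is the reduction of adaptive replay over a lifetime to this geometry, the control of the replay weights, and the resulting bounds.

## 7 Discussion and Conclusion

In the Continuous Drift Model, the benefit of a uniform window over restarting is entirely due to the warm start. Further gains require selecting tasks by content, and they grow with the logarithm of the window. Fine-tuning is therefore a necessary baseline for proposed Predictive CL algorithms.

**What is established.** All numbered statements are proved in the appendix. For $0<\alpha<1$, we identify the exact limiting Replay Value only for isotropic curvature and long tasks. For short tasks or general curvature we give bounds, and the exact value remains open.

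**Limitations.** *Oracle selection.* Our upper bounds use exact task information and exact mixture gradients, and do not charge for choosing the weights. Sampling distant tasks with a small batch would add variance.

*Fixed optimizer.* The step size is held fixed. For $H=I$, a larger step would also remove the avoidable error, although no constant step does so when the spectrum of $H$ is spread out.

*Scope of the model.* Tasks share a Hessian, and fresh data from the current task is unlimited. Recurring tasks, scarce data and generated data give memory uses that we do not study.

## Appendix A Theoretical Proofs

**Roadmap.** Section A.1 derives the error dynamics and proves Proposition 3. Section A.2 contains three geometric lemmas. Section A.3 proves the Logarithmic Law and its corollary, and Section A.4 proves the Critical Window theorem.

### A.1 Error Dynamics

Set

$$
A=I-\eta H,\qquad y_t=\theta_\star^{k(t)}-\theta_t,\qquad v_t=\sum_jw_{t,j}\big(\theta_\star^{k(t)}-\theta_\star^j\big).
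$$

Let $D_t=\Delta_{k(t)}$ if $t$ is the first update of its task, and $D_t=0$ otherwise. These sequences are zero for $t\le0$. The update rule becomes

$$
y_t=A(y_{t-1}+D_t)+\eta Hv_t . \tag{3}
$$

For a fixed integer $T\ge1$, unrolling gives

$$
\tilde y_t:=y_t-A^Ty_{t-T}=\sum_{j=0}^{T-1}\big(A^{j+1}D_{t-j}+\eta HA^jv_{t-j}\big). \tag{4}
$$

For any sequence, write $\|y\|_{\mathcal E}^2=\frac1{2KN}\sum_{t=1}^{KN}\mathbb E\|y_t\|_H^2$. If $\|A\|\le a<1$, Minkowski's inequality gives

$$
(1-a^T)\|y\|_{\mathcal E}\le\|\tilde y\|_{\mathcal E}\le(1+a^T)\|y\|_{\mathcal E}. \tag{5}
$$

Let $\boldsymbol\Delta$ be the matrix with columns $\Delta_1,\dots,\Delta_K$. Then $v_t=\boldsymbol\Delta c_t$, where $c_{t,i}=\sum_{j<i}w_{t,j}$ for $i\le k(t)$ and $c_{t,i}=0$ otherwise. Thus $c_t\in\mathcal W_{k(t)}$, where $\mathcal W_k\subset\mathbb R^K$ is the cone of vectors supported on $J_k$ that are nonnegative and nondecreasing on $J_k$. This is a Weyl chamber of type $B$. It contains the $k$-th basis vector, so also $D_t\in\boldsymbol\Delta\mathcal W_{k(t)}$.

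Finally, for $L<\min(k,W)$, define the hull

$$
\mathcal P^{k,L}=\operatorname{conv}\{\theta_\star^j-\theta_\star^{k-L}:\ j\in J_k,\ j\le k-L\}.
$$

Read backwards, it is the convex hull of a walk from the origin with $\min(k,W)-L-1$ steps of law $\mathcal N(0,\Sigma)$. It is independent of $\Delta_{k-L+1},\dots,\Delta_k$.

Let $k,W\ge2$, and suppose the first update $t$ of task $k$ gives total weight $s$ to earlier tasks. The possible offsets are exactly $v_t=s(\Delta_k-z)$ with $z\in\mathcal P^{k,1}$, and

$$
y_t-Ay_{t-1}=(A+s\eta H)\Delta_k-s\eta Hz . \tag{6}
$$

**Proof of Proposition 3.** By (3), $y_t=\sum_{i\le k(t)}B_{t,i}\Delta_i$, where

$$
B_{t,i}=A^{t-(i-1)N}+\eta H\sum_{j=0}^{t-1}c_{t-j,i}A^j .
$$

For deterministic weights, $\mathbb E\|y_t\|_H^2=\sum_i\operatorname{Tr}(HB_{t,i}^2\Sigma)$. Both summands of $B_{t,i}$ are nonnegative functions of $H$, and fine-tuning has only the first. This proves the inequality.

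Replay at an update $t'\le t$ makes $c_{t',k(t')}>0$, which gives strictness. Unbiased gradient noise with covariances $C_t$ adds $\eta^2\sum_{j<t}\operatorname{Tr}(HA^{2j}C_{t-j})$, and under the stated noise model this is smallest for fine-tuning. ∎

### A.2 The Geometry of a Random Walk's Past

Let $\zeta_1,\zeta_2,\ldots\sim\mathcal N(0,\Sigma)$ be independent, with partial sums $S_j$. Write

$$
\mathcal C_m=\Big\{\sum_{j\le m}p_jS_j:\ p_j\ge0\Big\},\qquad \mathcal P_m=\operatorname{conv}(0,S_1,\dots,S_m).
$$

**Lemma 8 (The cone acts like a random subspace).** For every fixed $x\in\mathbb R^d$,

$$
\operatorname{dist}(x,\mathcal C_m)\overset{\rm law}=\operatorname{dist}\big(x,\operatorname{span}(\zeta_1,\dots,\zeta_{V_m})\big).
$$

Suppose also that $d>m$ and $x\ne0$, and let $\sum_jp_jS_j$ be the projection of $x$ onto $\mathcal C_m$. Then $\sum_jp_j$ is stochastically dominated by $\max_{i\le V_m}|\gamma_i|$, where the $\gamma_i$ are the least-squares coefficients of $x$ on $\zeta_1,\dots,\zeta_{V_m}$. An empty maximum is zero.

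**Proof.** First assume $d>m$ and $x\neq0$. Then $x,\zeta_1,\dots,\zeta_m$ are almost surely linearly independent.

**Step 1 (a fixed support).** Fix $0=t_0<t_1<\dots<t_\ell\le m$. Put $n_i=t_i-t_{i-1}$ for $i\ge1$, and $n_0=m-t_\ell$. The vectors $Z_i=(S_{t_i}-S_{t_{i-1}})/\sqrt{n_i}$ are independent with law $\mathcal N(0,\Sigma)$. Write $x=\sum_i\gamma_iZ_i+e$, with $e\ne0$ orthogonal to every $Z_i$.

By the optimality conditions for projection onto a cone, $p$ has support $\{t_1,\dots,t_\ell\}$ if and only if

$$
\frac{\gamma_1}{\sqrt{n_1}}>\dots>\frac{\gamma_\ell}{\sqrt{n_\ell}}>0
\qquad\text{and}\qquad
\langle e,S_j\rangle\le0\ \text{ for all }j\le m .
$$

On this event, $\sum_jp_j=\gamma_1/\sqrt{n_1}\le\max_i|\gamma_i|$ if $\ell\ge1$, and $p=0$ if $\ell=0$.

Given the $Z_i$, the sequence $\langle e,S_j\rangle$ consists of independent Gaussian bridges of lengths $n_1,\dots,n_\ell$, followed by a free walk of length $n_0$. We use Sparre Andersen's formulas (Kabluchko et al., 2017, equations (2) and (11)). A bridge of length $n$ stays nonpositive with probability $1/n$, and a free walk does so with probability $u_n=4^{-n}\binom{2n}n$. The second condition therefore has conditional probability $u_{n_0}/(n_1\cdots n_\ell)$.

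**Step 2 (symmetrization).** Let $f$ be a bounded function of $\ell$ vectors that is invariant under permutations and sign changes. Evaluating it at the $Z_i$ of the actual support gives

$$
\mathbb E\big[f;\ |\operatorname{supp}p|=\ell\big]
=\sum_n\frac{u_{n_0}}{n_1\cdots n_\ell}\,
\mathbb E\Big[f;\ \frac{\gamma_1}{\sqrt{n_1}}>\dots>\frac{\gamma_\ell}{\sqrt{n_\ell}}>0\Big].
$$

The sum is over $n_0\ge0$ and $n_1,\dots,n_\ell\ge1$ with total $m$.

This sum is unchanged if we flip signs of the $Z_i$ or permute the pairs $(n_i,Z_i)$. The $2^\ell\ell!$ resulting events partition the probability space up to a null set. Indeed, almost surely no $\gamma_i$ vanishes, and ties have probability zero because rescaling $Z_i$ rescales only $\gamma_i$. Hence the sum equals $\pi_\ell\,\mathbb Ef(\zeta_1,\dots,\zeta_\ell)$, where

$$
\pi_\ell=\frac1{2^\ell\ell!}\sum_n\frac{u_{n_0}}{n_1\cdots n_\ell}.
$$

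Since $\sum_nu_ns^n=(1-s)^{-1/2}$ and $\sum_{n\ge1}s^n/n=-\log(1-s)$,

$$
\sum_\ell\pi_\ell z^\ell=[s^m]\,(1-s)^{-(1+z)/2}=\prod_{i=1}^m\frac{2i-1+z}{2i}=\mathbb Ez^{V_m}.
$$

Taking $f$ to be a function of $\|e\|$ or of $\max_i|\gamma_i|$ proves both claims.

**Step 3 (lifting).** In general, replace $\zeta_i$ by $(\zeta_i,\delta g_i)$ and $x$ by $(x,\delta g_0)$, with independent $g_i\sim\mathcal N(0,I_{m+1})$. The case just proved applies conditionally on $g_0$. Each squared distance is now an infimum, over coefficients, of the original objective plus $\delta^2$ times a nonnegative term. It therefore decreases to the original squared distance as $\delta\downarrow0$. ∎

An agent can use only the convex hull, because its weights sum to one. The next lemma shows that any fixed multiple of the hull is almost as good as the cone.

**Lemma 9 (Small weights suffice).** For $\varepsilon\in(0,1)$ and $\tau>0$ there are $c>0$ and $M_0$, depending only on $\varepsilon$ and $\tau$, with the following property. If $M\ge M_0$ and $x\sim\mathcal N(0,\Sigma)$ is independent of the walk, then

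$$
\mathbb E\operatorname{dist}(x,\tau\mathcal P_M)^2\le\operatorname{Tr}\Sigma\,\Big[r\Big(\frac{1-\varepsilon}2\log M\Big)+M^{-c}\Big].
$$

**Proof.** We may assume $d>M$. The lifting above can only increase the left side, and the lifted right side converges to the original one by dominated convergence.

Let $q=\lfloor M^{\varepsilon/2}\rfloor$ and $m=\lfloor M/q\rfloor$. The vectors $S_{jq}/\sqrt q$, $j\le m$, again form a walk with $\mathcal N(0,\Sigma)$ steps. Project $x$ onto their cone, with coefficients $p_j$. The projection belongs to $\tau\mathcal P_M$ whenever $\sum_jp_j\le\tau\sqrt q$.

To bound the failure probability, consider one least-squares coefficient $\gamma_i$ of $x$ on $\zeta_1,\dots,\zeta_\ell$, with $\ell\le m$. Condition on the other regressors, and let primes denote projection orthogonal to them. Then

$$
\gamma_i=\langle x',\zeta_i'\rangle/\|\zeta_i'\|^2,
$$

where $x'$ and $\zeta_i'$ are independent centered Gaussians with a common covariance $\Sigma'\neq0$.

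Given $\zeta_i'$, this coefficient is a centered Gaussian with variance at most $\|\Sigma'\|/\|\zeta_i'\|^2\le g^{-2}$. Here $g\sim\mathcal N(0,1)$ is the standardized coordinate of $\zeta'_i$ along a top eigenvector of $\Sigma'$. Thus $|\gamma_i|$ is stochastically dominated by the modulus of a standard Cauchy variable, and $\mathbb P(|\gamma_i|>u)\le2/(\pi u)$. Lemma 8 and a union bound give

$$
\mathbb P\Big(\sum_jp_j>\tau\sqrt q\Big)\le\frac{2\,\mathbb EV_m}{\pi\tau\sqrt q}.
$$

On this event we bound the distance by $\|x\|$. Cauchy–Schwarz and $\mathbb E\|x\|^4\le3(\operatorname{Tr}\Sigma)^2$ yield

$$
\frac{\mathbb E\operatorname{dist}(x,\tau\mathcal P_M)^2}{\operatorname{Tr}\Sigma}\le\mathbb E\,r(V_m)+\Big(\frac{2\,\mathbb EV_m}{\tau\sqrt q}\Big)^{1/2}.
$$

The last term is polynomially small in $M$. Also $\mathbb EV_m\ge\frac{1-\varepsilon/2}2\log M$, so by Chernoff's bound $\mathbb P(V_m<\frac{1-\varepsilon}2\log M)$ is polynomially small. Since $r$ is nonincreasing and at most one, the claim follows. ∎

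For the high-dimensional limit we use the whitened norm $|x|^2=x^\top(d\Sigma)^{-1}x$, with associated distance $\operatorname{dist}_*$.

**Lemma 10 (High-dimensional limit).** Let $d,M\to\infty$ with $\frac{\log M}{2d}\to\alpha\in[0,\infty]$. Let $x$ be independent of the walk, with $\mathbb E|x|^4=O(1)$. For both $\mathcal S=\mathcal C_M$ and $\mathcal S=\mathcal P_M$,

$$
\operatorname{dist}_*(x,\mathcal S)^2-(1-\alpha)_+|x|^2\longrightarrow0\quad\text{in }L^1 .
$$

**Proof.** By a linear change of variables, take $\Sigma=I/d$. The squared distance from a unit vector to the span of $j$ isotropic Gaussian vectors has mean $(1-j/d)_+$ and variance $O(1/d)$, uniformly in $j$. Since $V_M/d\to\alpha$ in probability, Lemma 8 proves the claim for the cone.

As $\mathcal P_M\subset\mathcal C_M$, only an upper bound on the mean is needed for the hull. For a unit vector $e$, put $\phi(u)=\mathbb E\operatorname{dist}(e,u^{-1}\mathcal P_M)^2$. This function is nondecreasing and at most one. By rotational invariance,

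$$
\mathbb E\operatorname{dist}(x,\tau\mathcal P_M)^2=\mathbb E\big[|x|^2\phi(|x|/\tau)\big].
$$

Apply Lemma 9 with $\tau=1/(2u)$. The squared norm of its Gaussian target tends to one in $L^1$. Letting $\varepsilon\downarrow0$ therefore gives $\limsup\phi(u)\le(1-\alpha)_+$ for each fixed $u$. For the given $x$,

$$
\mathbb E\big[|x|^2\phi(|x|)\big]\le\phi(u)\,\mathbb E|x|^2+u^{-2}\,\mathbb E|x|^4 .
$$

Letting $u\to\infty$ finishes the proof. ∎

### A.3 The Logarithmic Law

**Proof of Theorem 5.** Write $a=1-\eta$ and $t=(k-1)N+n$ with $1\le n\le N$. Fine-tuning has $y_t=a^n\sum_{i<k}\rho^i\Delta_{k-i}$, so

$$
\mathcal E(\mathcal A_{\rm FT})=\frac FK\sum_{k=1}^K(1-\rho^{2k}),
\qquad
F:=\frac{\operatorname{Tr}\Sigma}{2N(1-\rho^2)}\sum_{n=1}^Na^{2n}. \tag{7}
$$

**Step 1 (a pathwise bound for every agent).** Take $T=LN$ in (4), and let $k>L$. The terms containing $D$ sum to $\sum_{i<L}\beta_i\Delta_{k-i}$, with $\beta_i=a^n\rho^i$.

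Each offset in (4) is a nonnegative combination of differences $\theta_\star^{k'}-\theta_\star^j$, where $k-L\le k'\le k$ and $j\in J_{k'}$. Split such a difference at $\theta_\star^{k-L}$ whenever $j<k-L$. This gives

$$
\tilde y_t=\sum_{i<L}b_i\Delta_{k-i}-z,\qquad b_i\ge\beta_i,\quad z\in\mathcal C,
$$

where $\mathcal C$ is the cone generated by $\theta_\star^j-\theta_\star^{k-L}$ for $j\in J_{k-L}$. It is a copy of $\mathcal C_m$ for some $m<W$, independent of the last $L$ increments.

Extend the deterministic vector $\beta/\|\beta\|$ to an orthonormal basis of $\mathbb R^L$. The corresponding combinations $\xi_0,\dots,\xi_{L-1}$ of those increments are independent with law $\mathcal N(0,\Sigma)$. The coefficient of $\xi_0$ in $\sum_ib_i\Delta_{k-i}$ is $\langle b,\beta\rangle/\|\beta\|\ge\|\beta\|$. With $U=\operatorname{span}(\xi_1,\dots,\xi_{L-1})$, we obtain

$$
\|\tilde y_t\|\ge\|\beta\|\operatorname{dist}(\xi_0,U+\mathcal C).
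$$

The right side does not depend on the agent.

**Step 2 (averaging).** Condition on the $\xi_i$, project onto $U^\perp$, and apply Lemma 8 in that space. This yields

$$
\mathbb E\operatorname{dist}(\xi_0,U+\mathcal C)^2=\operatorname{Tr}\Sigma\;\mathbb E\,r(V_m+L-1)\ge\operatorname{Tr}\Sigma\;\mathbb E\,r(V_W+L-1).
$$

Since $\|\beta\|^2=a^{2n}(1-\rho^{2L})/(1-\rho^2)$, summing over $t$ and using (5) gives

$$
(1+\rho^L)^2\,\mathcal E(\mathcal A)\ge\Big(1-\frac LK\Big)(1-\rho^{2L})\,F\;\mathbb E\,r(V_W+L-1).
$$

By (7), $\mathcal E(\mathcal A_{\rm FT})\le F$, which proves (1).

For fixed $L$, Chebyshev's inequality gives $\mathbb P(V_W+L-1\le\frac{1+\varepsilon}2\log W)\to1$. Choosing $L$ and then $W_0$ large proves the lower bound in (2).

**Step 3 (the agent).** Fix $s\in(0,1)$ and let $\tau=s\eta/(a+s\eta)$. In the first update of each task $k\ge2$, give total weight $s$ to earlier tasks. Equation (6) becomes

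$$
y_t=ay_{t-1}+\frac a{1-\tau}(\Delta_k-\tau z).
$$

Choose $z\in\mathcal P^{k,1}$ to minimize $\|\Delta_k-\tau z\|$, and call the minimum $R_k$. Use only the current task in all other updates, and put $R_1=\|\Delta_1\|$. Then, at every update,

$$
\|y_t\|\le\frac{a^n}{1-\tau}\sum_{i<k}\rho^iR_{k-i}.
$$

Young's convolution inequality and (7) give

$$
\frac{\mathcal E(\mathcal A)}{\mathcal E(\mathcal A_{\rm FT})}\le\frac{1+O(1/K)}{(1-\tau)^2}\cdot\frac{1+\rho}{1-\rho}\cdot\frac1K\sum_{k=1}^K\frac{\mathbb ER_k^2}{\operatorname{Tr}\Sigma}.
$$

For large $W$ and $k\ge W^{1-\varepsilon/2}+2$, the walk defining $\mathcal P^{k,1}$ has at least $W^{1-\varepsilon/2}$ steps. Lemma 9, applied with $\varepsilon/2$, bounds the $k$-th summand by $r(\frac{1-\varepsilon}2\log W)+W^{-c'}$. The other summands are at most one and form a fraction at most $3W^{-\varepsilon/2}$ of the total. Taking $s$ small and then $W_0$ large proves the upper bound. ∎

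**Proof of Corollary 6.** For isotropic drift, $r(j)=(1-\lfloor j\rfloor/d)_+$. The first claim follows from (1) and $\mathbb EV_W\le\frac12(1+\log W)$. The limiting bounds follow from (2) by letting $\varepsilon\downarrow0$.

For general eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and integer $j$, we have $\operatorname{Tr}\Sigma\;r(j)=\mathbb E\|(I-\Pi)\Sigma^{1/2}\|_F^2$, where $\Pi$ projects onto the span of $j$ samples. The Eckart–Young theorem and the second-moment bound in the proof of Halko et al. (2011, Theorem 10.5) give, for $j\ge2$ and $2j+1\le d$,

$$
\operatorname{Tr}\Sigma\;r(j)\ge\sum_{i>j}\sigma_i,\qquad \operatorname{Tr}\Sigma\;r(2j+1)\le2\sum_{i>j}\sigma_i .
$$

Under power-law drift, it follows that $r(j)=\Theta(j^{1-\beta})$ for large $j<d/2$. Now apply (2) with $\varepsilon=\frac12$. ∎

### A.4 The Critical Window

We use two published facts. Here $G$ and $g$ have independent standard Gaussian entries, and $C$ is an absolute constant.

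*Matrix deviation.* For any matrix $B$ and bounded set $\mathcal T$,

$$
\mathbb E\sup_{u\in\mathcal T}\Big|\|BGu\|-\|B\|_F\|u\|\Big|\le C\|B\|\;\mathbb E\sup_{u\in\mathcal T}|\langle g,u\rangle| . \tag{8}
$$

This is Vershynin (2018, Theorem 11.1.5) for the seminorm $\|B\cdot\|$. We have recentered it using $|\mathbb E\|Bg\|-\|B\|_F|\le\|B\|$, which follows from the Gaussian Poincaré inequality.

*Size of a chamber.* The projection of $g$ onto $\mathcal W_k$ has mean squared norm $\mathbb EV_{|J_k|}$ (Kabluchko et al., 2017, Theorem 4.2, with Amelunxen et al., 2014, Proposition 2.4). Consequently,

$$
\mathbb E\sup_{u\in\mathcal W_k,\ \|u\|=1}|\langle g,u\rangle|\le2\sqrt{\mathbb EV_W}. \tag{9}
$$

**Proof of Theorem 7.** Fix $a<1$ with $\|A\|\le a$ throughout. The norms $\|\cdot\|$, $\|\cdot\|_H$ and $|\cdot|$ are uniformly equivalent, and $\mathcal E(\mathcal A_{\rm FT})=\Theta(1)$.

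Call task $k$ *typical* if $k\ge W/\log W$. Typical tasks form a fraction $1-o(1)$ of all tasks. For fixed $L$, the walk defining $\mathcal P^{k,L}$ then has $W^{1-o(1)}$ steps. Lemma 10 holds along every sequence of typical tasks, and hence uniformly over them.

**Step 1 (no gain when $\alpha=0$).** Fix $T$. Constants in this step may depend on $T$. By (4),

$$
\tilde y_t=\sum_{p}F_p\boldsymbol\Delta b_p ,
$$

with at most $2T$ terms. Each $F_p$ is one of the matrices $A^{j+1}$ or $\eta HA^j$. Each $b_p$ lies in one of at most $T$ chambers, determined by $t$. Let $\mathcal U$ be the set of unit vectors in these chambers.

The matrices $M_{pp'}=F_pHF_{p'}$ are symmetric positive definite, with $\operatorname{Tr}(M_{pp'}\Sigma)=\Theta(1)$. Define

$$
\epsilon_t=\max_{p,p'}\ \sup_{u,u'\in\mathcal U}\Big|\langle\boldsymbol\Delta u,M_{pp'}\boldsymbol\Delta u'\rangle-\operatorname{Tr}(M_{pp'}\Sigma)\langle u,u'\rangle\Big| .
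$$

Write $\boldsymbol\Delta=\Sigma^{1/2}G$, and apply (8) with $B=M_{pp'}^{1/2}\Sigma^{1/2}$ and $\mathcal T=\{u\pm u':u,u'\in\mathcal U\}$. Since $\|B\|=O(d^{-1/2})$, (9) bounds the right side by $O(\sqrt{\log W/d})=o(1)$. By polarization, $\epsilon_t\to0$ in probability, uniformly in $t$. The variable $\epsilon_t$ does not depend on the agent.

Now put

$$
Q_t=\sum_{p,p'}\operatorname{Tr}(M_{pp'}\Sigma)\langle b_p,b_{p'}\rangle .
$$

Every term is nonnegative. Keeping only the diagonal terms gives $Q_t\ge c(\sum_p\|b_p\|)^2$. Keeping only the terms in which both indices come from $D$ gives $Q_t\ge\mathbb E\|\tilde y_t^{\rm FT}\|_H^2$. Since $\|\tilde y_t\|_H^2\ge Q_t-\epsilon_t(\sum_p\|b_p\|)^2$, every agent satisfies, pathwise,

$$
\|\tilde y_t\|_H^2\ge(1-C\epsilon_t)_+\;\mathbb E\|\tilde y_t^{\rm FT}\|_H^2 .
$$

Take expectations, sum over $t$, and apply (5) to both agents:

$$
1-\mathrm{RV}\ge(1-o(1))\Big(\frac{1-a^T}{1+a^T}\Big)^2 .
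$$

Letting $T\to\infty$ proves part 1.

**Step 2 (a gain when $\alpha>0$).** Fix an integer $L$ and numbers $\lambda>0$ and $s\in(0,1)$, to be chosen in that order. Throughout a typical task $k$, give weight $1-s$ to the current task and total weight $s$ to tasks with index at most $k-L$. The offset is then $s\xi_k$, where

$$
\xi_k=\theta_\star^k-\theta_\star^{k-L}-z_k
$$

and we may choose any $z_k\in\mathcal P^{k,L}$. On other tasks, fine-tune and set $\xi_k=0$.

By (3), $y=y^{\rm FT}+sy'$ with $y'_t=\sum_{t'\le t}\eta HA^{t-t'}\xi_{k(t')}$. If $t\ge t'$ and $k(t')=k$, then $\mathbb E[y_t^{\rm FT}\mid\Delta_1,\dots,\Delta_k]=A^{t-t'}y_{t'}^{\rm FT}$. Expanding the square therefore gives

$$
\mathcal E(\mathcal A)=\mathcal E(\mathcal A_{\rm FT})+\frac s{KN}\sum_k\mathbb E\langle h_k,\xi_k\rangle+s^2\|y'\|_{\mathcal E}^2, \tag{10}
$$

where

$$
h_k=\sum_{t':\,k(t')=k}\ \sum_{t=t'}^{KN}\eta H^2A^{2(t-t')}y_{t'}^{\rm FT}=\sum_{i<k}\Gamma_{k,i}\Delta_{k-i}.
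$$

The deterministic matrices $\Gamma_{k,i}$ satisfy $\Gamma_{k,0}\succeq cI$ and $\|\Gamma_{k,i}\|\le Ca^i$.

Let $\hat h_k$ be the part of the last sum with $i<L$, and set $x_k=\lambda\,d\Sigma\,\hat h_k$. This Gaussian vector is independent of $\mathcal P^{k,L}$, and $c\lambda^2\le\mathbb E|x_k|^2\le C\lambda^2$. Choose $z_k$ to be its nearest point in $\mathcal P^{k,L}$ for the norm $|\cdot|$. Since the hull contains the origin, $|z_k|\le|x_k|$. Lemma 10 gives

$$
\mathbb E\langle\hat h_k,z_k\rangle\ge\frac{\mathbb E\big[|x_k|^2-|x_k-z_k|^2\big]}{2\lambda}\ge c\lambda\min(\alpha,1)-o(1).
$$

Cauchy–Schwarz gives $|\mathbb E\langle h_k-\hat h_k,z_k\rangle|\le C\lambda a^L$. Also,

$$
\mathbb E\langle h_k,\theta_\star^k-\theta_\star^{k-L}\rangle=\sum_{i<L}\operatorname{Tr}(\Gamma_{k,i}\Sigma)\le C.
$$

With $c,C$ independent of $L$ and $\lambda$, we conclude that

$$
\mathbb E\langle h_k,\xi_k\rangle\le C+C\lambda a^L-c\lambda\min(\alpha,1)+o(1).
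$$

Choose $L$ and then $\lambda$ so that this is eventually at most $-1$. For these choices, $\|y'\|_{\mathcal E}^2\le C'$ with $C'$ independent of $s$. Equation (10) eventually gives

$$
\mathcal E(\mathcal A)\le\mathcal E(\mathcal A_{\rm FT})-\frac{s}{2N}+C's^2 .
$$

A small fixed $s$ proves part 2.

**Step 3 (the lower bound in part 3).** Assume $\alpha<1$, and let $t$ be the first update of a typical task $k$. For any agent, (6) gives some $s\in[0,1]$ and $z\in\mathcal P^{k,1}$ with

$$
(\eta H)^{-1}(y_t-Ay_{t-1})=x(s)-sz,
\qquad x(s):=\big((\eta H)^{-1}A+sI\big)\Delta_k . \tag{11}
$$

Let $\mathcal C$ be the cone generated by $\mathcal P^{k,1}$. The $|\cdot|$-norm of (11) is at least $\min_{s\in[0,1]}\operatorname{dist}_*(x(s),\mathcal C)$, which does not depend on the agent.

We have $|x(s)|\ge c|\Delta_k|$ for all $s$, and $|\Delta_k|\to1$ in probability. The distance is $|\Delta_k|$-Lipschitz in $s$. Applying Lemma 10 on a sufficiently fine fixed grid of values of $s$ shows that the minimum is at least $c'\sqrt{1-\alpha}$ with probability tending to one. Hence, eventually,

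$$
\mathbb E\|y_t\|_H^2+\mathbb E\|y_{t-1}\|_H^2\ge c''(1-\alpha).
$$

Summing over typical tasks counts each error at most twice, which proves the lower bound.

**Step 4 (the upper bound in part 3).** In the first update of each typical task, take $s=1$ in (11), and choose $z\in\mathcal P^{k,1}$ nearest in $|\cdot|$ to $x(1)=(\eta H)^{-1}\Delta_k$. Fine-tune in all other updates. At the replay updates, Lemma 10 gives

$$
\mathbb E\|y_t-Ay_{t-1}\|_H^2\le C(1-\alpha)_++o(1).
$$

The same quantity is $O(1)$ at the first updates of atypical tasks and zero at all remaining updates. Applying (5) with $T=1$ yields $\mathcal E(\mathcal A)\le C'(1-\alpha)_++o(1)$. Since $\mathcal E(\mathcal A_{\rm FT})=\Theta(1)$, the proof is complete. ∎
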